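# An Analysis of the Sparsest Convergent Graph Laplacians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known conditions for pointwise convergence of kernel and kNN graph Laplacians make the number of neighbors grow like a power of the sample size. We determine how few edges an undirected weighted graph needs. For $n$ random points on a manifold of dimension $m\ge2$ and edges of length at most $h$, where $nh^m=h^{-\beta+o(1)}\gg\log n$, the least possible average degree is asymptotically
$$\max\Big\{m+1,\ \frac{2m}{1+\beta}\Big\}.$$
The lower bound covers every choice of edges, weights and vertex masses. It is attained for every weighted Laplace–Beltrami limit, by graphs whose spectra also converge.

## 1 Introduction

A graph Laplacian on a random sample is commonly used in place of a differential operator on the manifold that carries the sample. The cost of storing and applying it is proportional to its number of edges.

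Pointwise convergence for smooth kernels was proved by Belkin and Niyogi [4] and by Hein, Audibert and von Luxburg [12]. Ting, Huang and Jordan [18] reduced the problem to the convergence of a drift and a diffusion term at each vertex, which let them treat kNN graphs and location-dependent bandwidths. Rates for such graphs were later given by Calder and García Trillos [5], Guérin, Nguyen and Tran [11], and Cheng, Tan and Wu [7]. These results all need $nh^{m+2}\to\infty$, and hence more than $n^{2/(m+2)}$ neighbors per point.

Sparser graphs are known when one requirement is dropped. Spectra converge near the connectivity scale [10] and even at bounded average degree [1], and spectral sparsifiers have linear size [3]. These results do not control the operator at a vertex. Seibold [17] obtains pointwise consistency with at most $m(m+3)/2$ positive weights per point, but his matrices are not symmetric. Voronoi weights [8] are symmetric and have no drift, but their diffusion term is correct only on average. Wardetzky et al. [19] describe obstructions to combining such properties on a fixed mesh.

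One motivation in [18] is that graphs with the same limit can differ greatly in sparsity. Since the framework of that paper needs no kernel, it lets us ask for the *sparsest* graph with a given limit. We answer this question with matching upper and lower bounds.

The answer is suggested by a count. Regard the edges as springs. Convergence of the drift asks for $mn$ force balance equations to hold to relative accuracy $h$. Each edge offers $h^{-\beta}$ choices of endpoint and $h^{-1}$ distinguishable weights, so about $mn/(1+\beta)$ edges should be needed. At $\beta=0$ this is Maxwell's count for a rigid framework [15]. Longer edges allow fewer springs, because one can search the sample for nearly degenerate configurations. The lower bound must rule out gains from weights on many scales. The upper bound must fit degenerate configurations together until they use almost the whole sample.

## 2 The Framework

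We first recall the drift and diffusion terms and fix our assumptions. We then state the main theorem, prove the lower bound, and derive the upper bound from lemmas in the appendix.

### 2.1 Drift and diffusion

Let $\mathcal M$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $m\geq2$. Let $P$ be a probability measure with smooth positive density $p$, and let $q$ be smooth and positive. The target is the weighted Laplace–Beltrami operator
$$Af=p^{-1}\operatorname{div}(q\nabla f).$$
Multiply the metric by $p/(2q)$, and let $p$ now denote the density of $P$ for the new volume. Lengths change by bounded factors, which does not affect our statements, and
$$A=\tfrac12\Delta+\langle\mu,\nabla\rangle,\qquad \mu=\nabla p/(2p).$$

**Definition 1.** A *graph of range $h$* on a finite set $X\subset\mathcal M$ consists of masses $\omega_x>0$ and weights $W_{xy}=W_{yx}\ge0$ that vanish when $d(x,y)>h$. Its generator is
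$$\mathcal Lf(x)=\sum_{y\ne x}a_{xy}(f(y)-f(x)),\qquad a_{xy}=W_{xy}/\omega_x .$$
The *degree* $\deg x$ is the number of $y\ne x$ with $W_{xy}>0$. A sequence of graphs is *consistent* if $\max_{x\in X}|\mathcal Lf(x)-Af(x)|\to0$ for every $f\in C^2(\mathcal M)$.

This is the notion of convergence in [18]. Unit masses give the unnormalized Laplacian, with its scaling absorbed into $W$. Masses proportional to $\sum_yW_{xy}$ give the rescaled random walk Laplacian.

Let $s_{xy}$ be the normal coordinates of $y$ at $x$, and put
$$\hat\mu(x)=\sum_ya_{xy}s_{xy},\qquad \hat\Sigma(x)=\sum_ya_{xy}s_{xy}s_{xy}^T,\qquad \operatorname{err}(W)=\max_x\big(|\hat\mu-\mu|+|\hat\Sigma-I|\big).$$
If $h\to0$ and $\operatorname{err}(W)\to0$, Taylor's formula gives consistency. Conversely, testing on normal coordinates and their products gives
$$\operatorname{err}(W)\le C\sup_{\|f\|_{C^3}\le1}\max_x|\mathcal Lf-Af|.\tag{1}$$

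### 2.2 Assumptions

**Sample and range.** The set $X=\{x_1,\dots,x_n\}$ is an i.i.d. sample from $P$. With $N=nh^m$, the range $h=h_n$ satisfies
$$h\to0,\qquad \frac N{\log n}\to\infty,\qquad \frac{\log N}{\log(1/h)}\to\beta\in[0,\infty].$$

**Notation.** The constants $c,C$ do not depend on $n$. In the constructions, $O(\cdot)$ and $o(\cdot)$ bounds hold uniformly over the vertices with probability tending to one.

**Equidistribution.** Let $Y$ be an i.i.d. sample from $P$ of size comparable to $n$, and let $r\to0$ with $nr^m/\log n\to\infty$. Then
$$\sum_{y\in Y}F(y)=|Y|\int F\,dP+o(nr^m),\tag{2}$$
uniformly over functions $F$ that are bounded by $1$, are $C/r$-Lipschitz, and are supported in a ball of radius $Cr$. This follows from Chernoff's bound on cells of diameter $o(r)$ and measure $\gg(\log n)/n$.

### 2.3 Main Theorem

**Theorem 2.** *Let $k_*=\max\{m+1,\,2m/(1+\beta)\}$.*

*(a) Almost surely, every consistent sequence of graphs of range $h$ has average degree at least $k_*-o(1)$.*

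*(b) There are graphs of range $h$, with unit masses and average degree at most $k_*+o(1)$, for which $\operatorname{err}(W)\to0$ in probability. For each $j$, the $j$th eigenvalue of $-\mathcal L$ converges in probability to that of $-A$.*

*More precisely, (b) holds with any $k\in[m+1,2m]$ in place of $k_*$, provided that $nh^{m-1+2m/k}\to\infty$.*

*Proof of (a).* Partition $\mathcal M$ into finitely many regions of positive measure and null boundary, each compactly contained in a chart. Let $v_{xy}$ be the coordinate difference from $x$ to $y$ in the chart of the region containing $x$. Consistency, applied to coordinates and their products, gives a constant $C_0$ such that eventually
$$\Big|\sum_ya_{xy}v_{xy}\Big|\le C_0,\qquad C_0^{-1}I\preceq\sum_ya_{xy}v_{xy}v_{xy}^T\preceq C_0I\qquad\text{for all }x.\tag{3}$$
It suffices to fix an integer $C_0$ and treat all graphs satisfying (3). After doubling $C_0$, we may assume that the masses are powers of two. By (3), $\lambda_x:=h^2\sum_ya_{xy}\ge c$.

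**Every degree exceeds $m$.** The matrix $V$ with columns $\sqrt{a_{xy}}\,v_{xy}$ satisfies $VV^T\succeq C_0^{-1}I$, so $\deg x\ge m$. If $\deg x=m$, then $V$ is square, and
$$\Big|\sum_ya_{xy}v_{xy}\Big|=\big|V(\sqrt{a_{xy}})_y\big|\ge c\sqrt{\lambda_x}/h .$$
This contradicts (3) for small $h$.

**Localization.** We may now assume $\beta<1$, so that $\log n\asymp\log(1/h)$. Fix $\kappa<m/(1+\beta)$, and suppose that the graph has at most $\kappa n$ edges.

Divide $\mathcal M$ into cells of diameter at most $2h$ and measure $\asymp h^m$. Almost surely, for large $n$, each cell has at most $CN$ points and all points are at least $n^{-2}$ apart. In particular, $a_{xy}\le Cn^4$.

For each region, take the sample points whose cells are farther than $h$ from its complement. These sets have size at least $cn$ and together omit $o(n)$ points. No edge meets two of them. So one of them, say $S$, meets at most $E=(\kappa+o(1))|S|$ edges.

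**A determinant bound.** Let $H$ be the principal submatrix of $-h^2\mathcal L$ on $S$. We claim that
$$\det(H+h)\ge C^{-n}\prod_{x\in S}\lambda_x^{1/2}.\tag{4}$$
The matrix-forest theorem [6] expresses $\det(H+z)$ as a sum over the acyclic ways of giving each vertex of $S$ at most one outgoing arc. An arc $xy$ contributes a factor $h^2a_{xy}$, and a vertex without an arc contributes a factor $z$.

Give each vertex its heaviest arc, whose factor is at least $\lambda_x/\deg x$. Remove the arcs with factor below $1$, and then the lightest arc of each cycle. Cycles are disjoint and have length at least two, so
$$\det(H+1)\ge\prod_{x\in S}(\lambda_x/\deg x)^{1/2}.$$
Moreover $\prod\deg x\le C^n$, by the arithmetic–geometric mean inequality.

To pass from $z=1$ to $z=h$, fix $x\in S$. Let $u(y)$ be the first coordinate of $y-x$, divided by $h$. Put $\phi=\sqrt{1+u^2}$ and $\psi=e^{-\tau\phi}$, where $h\le\tau\le1$. The function $u$ has bounded increments along edges, so convexity and (3) give $h^2\mathcal L\phi\ge c\mathbf 1_x-Ch$ on $S$. Expanding the exponential gives
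$$H\psi\ge(c\tau\mathbf 1_x-C\tau^2)\psi .$$
For $z\in[h,1]$, take $\tau$ to be a small multiple of $\sqrt z$. Then $(H+z)\psi\ge c\sqrt z\,\psi(x)\mathbf 1_x$. The matrix $(H+z)^{-1}$ has nonnegative entries, so its $xx$ entry is at most $Cz^{-1/2}$. Therefore
$$\log\frac{\det(H+1)}{\det(H+h)}=\int_h^1\operatorname{tr}(H+z)^{-1}dz\le Cn,$$
which proves (4).

**Rounding.** Multiply each edge weight by a factor in $[1,1+h)$ so that the larger of its two rates is a power of $1+h$. Then raise to $1/n$ every positive rate below $1/n$. Call the results $\tilde a_{xy}$. Since the masses are powers of two, the pair of rounded rates on an edge has at most $Ch^{-1}\log^2n$ possible values.

We have $\tilde\lambda_x\asymp\lambda_x$, and the determinant increases with the rates. So (4) holds for the rounded rates. Cauchy–Schwarz gives $h\sum_ya_{xy}|v_{xy}|\le C\lambda_x^{1/2}$, and hence
$$\Big|\sum_y\tilde a_{xy}v_{xy}\Big|\le C\tilde\lambda_x^{1/2}\qquad(x\in S).\tag{5}$$

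**Union bound.** Condition on the cell of every point and on the positions of the points outside $S$. A *pattern* is a set of at most $E$ edges that meet $S$ and join nearby cells, together with rounded rates that satisfy (4). There are at most $CnN$ candidate edges, so the number of patterns is at most
$$\sum_{j\le E}\frac{(CnNh^{-1}\log^2n)^j}{j!}\le e^n(CNh^{-1}\log^2n)^E=h^{-(1+\beta)E+o(n)}.$$

Fix a pattern, and let $\mathbf y\in\mathbb R^S$ list one coordinate of the points of $S$. Each entry of $\mathbf y$ is already known to within $Ch$. So (5) confines entry $x$ of $h^{-2}(\tilde H+h)\mathbf y$ to a fixed interval of length $C\tilde\lambda_x^{1/2}$. By (4), this confines $\mathbf y$ to a set of volume at most $C^nh^{2|S|}$.

There are $m$ coordinates, and the conditional density of the points is at most $C^nh^{-m|S|}$. Thus (5) has probability at most $C^nh^{m|S|}$. The sum over patterns is at most
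$$h^{(m-(1+\beta)\kappa-o(1))|S|}\le h^{cn},$$
and the Borel–Cantelli lemma proves (a).

*Proof of (b).* Let $\kappa=k/2$. Lemma 6 builds a graph with at most $\kappa n$ edges that has the right drift and diffusion at all but $o(n)$ vertices. It rests on a matching lemma (Lemma 4) and a count of constraints (Lemma 5). Lemma 7 corrects the remaining vertices with $o(n)$ further edges. Lemma 8 adds $o(n)$ more to make the spectrum converge. This proves the last assertion of the theorem.

If $\beta=0$, apply that assertion with $k=2m$. If $\beta>0$, it applies to every $k\in(k_*,2m]$, and we let $k$ decrease slowly to $k_*$. ∎

## 3 Application to Specific Graph Constructions

### 3.1 Kernel graphs

The bandwidths in [18] have $\beta\ge2$. The minimum degree $m+1$ is already reached at $\beta=(m-1)/(m+1)$. So each smooth limit $p^{-1}\operatorname{div}(q\nabla)$ obtained there on a closed manifold can be obtained with average degree $m+1+o(1)$, without lengthening the edges.

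On a surface, the optimal average degree is $4$ at $h=n^{-1/2+o(1)}$ and falls continuously to $3$ at $h=n^{-3/7}$.

Adding loops that equalize the row sums of $W$ turns the graphs of Theorem 2(b) into graphs with a consistent random walk Laplacian.

### 3.2 Unweighted graphs

Undirected kNN graphs and $r$-neighborhood graphs give all edges the same weight. This restriction has a cost, however the edges are chosen.

**Corollary 3.** *Let $\beta<\infty$. Almost surely, along every consistent sequence of graphs of range $h$ with equal edge weights, the lower limit of the average degree is at least $\max\{m+1,2m/\beta\}$. In particular, the average degree diverges if $\beta=0$.*

*Proof.* Scale the weights to $1$ and round the masses to powers of two. All rates are then powers of two, so the factor $h^{-E}$ disappears from the number of patterns. The union bound now works whenever $\beta\kappa<m$. ∎

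### 3.3 Directed graphs

Without symmetry, the answer does not depend on $\beta$. Let $u_0,\dots,u_m\in\mathbb R^m$ be the vertices of a regular simplex, scaled so that
$$\sum_\gamma u_\gamma=0,\qquad\sum_\gamma u_\gamma u_\gamma^T=I.\tag{6}$$
Then $|u_\gamma|<1$. By (2), each $x$ has sample points at normal coordinates $hu_\gamma+o(h)$. Rates $h^{-2}(1+o(1))$ toward these points can be chosen so that $\hat\mu(x)=\mu(x)$, and then $\hat\Sigma(x)=I+o(1)$. So $m+1$ out-neighbors always suffice. The term $2m/(1+\beta)$ comes entirely from the requirement that the two ends of an edge share a weight.

## 4 Remarks and Discussion

### 4.1 Scope of the construction

Theorem 2(b) is an existence result. The construction uses $\mathcal M$, $p$ and $q$, and we give neither a convergence rate nor an efficient algorithm. The lower bound holds even for constructions that know $\mathcal M$, $p$ and $q$.

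### 4.2 Open questions

We control the average degree, and $o(n)$ vertices may have many more neighbors. We do not know whether exactly $(m+1)$-regular graphs suffice when $\beta>(m-1)/(m+1)$. We also do not know whether Corollary 3 is sharp.

## 5 Conclusions

Pointwise convergence of an undirected graph Laplacian needs only a bounded average degree, at every range above the connectivity scale. The least such degree is $\max\{m+1,2m/(1+\beta)\}$. The first term is the number of neighbors needed to surround a point. The second is the point at which the freedom to choose endpoints and weights matches the number of drift equations.

## 6 Appendix

### 6.1 Main lemma

The following lemma says when independent samples can be arranged into tuples with a prescribed joint law. It plays the role of a near-perfect matching theorem such as [9]. The proof adapts Radhakrishnan's entropy argument [16].

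We use Marton's inequality ([14]; see [2, Proposition 7.1] for Polish spaces). If a law has relative entropy $D$ with respect to a product of $n$ factors, the two can be coupled so that they differ in at most $\sqrt{nD/2}$ coordinates on average.

**Lemma 4 (Matching).** *Fix $r$. For each $n$, let $Z=(Z^1,\dots,Z^r)$ have density $g$ with respect to the product $\nu$ of its marginals $\nu_1,\dots,\nu_r$. Let $g_S$ be the corresponding density of $Z^S=(Z^a)_{a\in S}$. Suppose that*
$$g_S(Z^S)/n^{|S|-1}\to0\quad\text{in probability whenever }|S|\ge2.$$
*Then $n$ independent copies $Z_1,\dots,Z_n$ can be coupled with independent i.i.d. $n$-samples from $\nu_1,\dots,\nu_r$ so that, for each $a$, the $a$th sample and $(Z_i^a)_i$ agree up to order in all but $o(n)$ entries on average.*

*Proof.* Choose $\delta\to0$ slowly, and condition $Z$ on the event that $g_S(Z^S)\le\delta n^{|S|-1}/2$ for all $|S|\ge2$. This changes its law by $o(1)$ in total variation. Keeping the same reference measure $\nu$, we may therefore assume that
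$$g_S\le\delta n^{|S|-1}\quad(|S|\ge2),\qquad g_S\le1+\delta\quad(|S|=1).$$

Write the $Z_i$ as the rows of an array. Shuffle columns $2,\dots,r$ by independent uniform permutations $\pi$, and call the result $Y$. The joint density of $(Y,\pi)$ is $n!^{1-r}\prod_ig(Z_i)$.

Given $Y$, guess $\pi$ row by row, choosing partners for $Z_i^1$ among the unused entries with probability proportional to $g$. The true $\pi$ receives probability $\prod_ig(Z_i)/T_i$, where
$$T_i=\sum_{i_2,\dots,i_r\ge i}g(Z_i^1,Z_{i_2}^2,\dots,Z_{i_r}^r).$$
By Gibbs' inequality, the true conditional law of $\pi$ has at least the expected log-likelihood of this guess. Hence
$$D(\operatorname{law}Y\,\|\,\nu^{\otimes n})\le\sum_i\mathbb E\log\frac{T_i}{(n-i+1)^{r-1}}.$$

Put $j=n-i+1$. A term of $T_i$ defines a partition $\mathcal P$ of the columns, according to the row from which each entry comes. At most $j^{|\mathcal P|-1}$ terms give $\mathcal P$. Each has expectation
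$$\int g\prod_{S\in\mathcal P}g_S\,d\nu\le\prod_{S\in\mathcal P}\sup g_S.$$
Thus $\mathbb ET_i/j^{r-1}\le(1+\delta)^r+C\delta(n/j)^{r-1}$. By Jensen's inequality, the relative entropy is at most
$$n\int_0^1\log\big((1+\delta)^r+C\delta u^{1-r}\big)\,du=o(n).$$
Marton's inequality, applied to the rows of $Y$, completes the proof. ∎

### 6.2 A template and its constraints

Fix $\kappa\in[(m+1)/2,m]$, an even integer $s>2m$, and $\sigma\in(0,1)$. We define a finite graph whose vertices we call *types*. Its colored edges imitate the diamond lattice. Its uncolored edges will be short and serve only to supply extra freedom.

**The graph of types.** For $1\le a\le s$, put
$$o_a=\lfloor a(\kappa-1)\rfloor-\lfloor(a-1)(\kappa-1)\rfloor\le m-1.$$
Choose $o_a'\le o_a$ from $\{\lfloor\frac{m-1}2\rfloor,\lceil\frac{m-1}2\rceil\}$ so that $\sum_ao_a'=s(m-1)/2$. This is possible because each $o_a$ is $\lfloor\kappa-1\rfloor$ or $\lceil\kappa-1\rceil$, and $\sum_a o_a\ge s(m-1)/2$.

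Deal out the colors $2,\dots,m$ cyclically, giving $o_a'$ of them to $a$. Color $\gamma$ goes to a set $O_\gamma$ containing half of $\{1,\dots,s\}$. This set has as many even elements as its complement has odd ones. So there is a parity-reversing bijection $\pi_\gamma$ from $O_\gamma$ to its complement.

The types are the pairs $(r,a)$, with layer $1\le r\le s+2m$ and column $0\le a\le s+1$. For each $r\le s$, the tree $\mathcal T_r$ has the following edges:

- the path $(r,0),(r,1),\dots,(r,s+1)$, colored alternately $0$ and $1$;
- a *leg* of color $\gamma$ from $(r,a)$ to $(r+\gamma,\pi_\gamma(a))$, for each $\gamma\ge2$ and $a\in O_\gamma$;
- uncolored legs from $(r,a)$ to $(r+m+j,a)$, for $1\le j\le o_a-o_a'$.

We call $(r,1),\dots,(r,s)$ the *spine* of $\mathcal T_r$. Its other vertices are distinct leaves. The tree has at most $\kappa(s+2)$ edges, so the template has at most $\kappa$ edges per type.

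Each type meets each color at most once. The *interior* types, those with $2m<r\le s$ and $1\le a\le s$, meet each color exactly once. An interior type in column $a$ receives
$$i_a=(m-1-o_a')+(o_a-o_a')\le o_a+1$$
legs from earlier layers. The case $i_a=0$ occurs only when $m=2$ and $o_a=1$.

An edge of color $\gamma$ exerts the *nominal force* $(-1)^au_\gamma$ on an endpoint in column $a$, with $u_\gamma$ as in (6). An uncolored edge exerts nominal force zero. The nominal forces at the two ends of an edge are opposite.

**States.** A *state* consists of a position in a large flat torus $\mathbb T$ and a *load* in $\mathbb R^m$. Consider a type that has so far received $j$ legs. Under its *standard law*, the position is uniform and the load is an independent Gaussian. The mean of the load is the sum of the nominal forces of those legs, and its covariance is $j\sigma^2I$. If $j=0$, the load is zero and is not counted as a coordinate. Legs that would come from layers $r\le0$ count as received from the start.

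**A random tree in equilibrium.** Fix $r$, and label the path in $\mathcal T_r$ by its columns. Give each edge $ab$ an independent weight $w_{ab}$, uniform on $[1,1+\sigma]$. Give it a force $f_{ab}=-f_{ba}$ equal to its nominal force on $a$ plus $\sigma\zeta_{ab}$.

At a spine vertex $a$, the $o_a+2$ vectors $\zeta_{ab}$ are exchangeable, jointly Gaussian and individually standard, and their sum has covariance $i_aI$. This law exists because $i_a<(o_a+2)^2$, and it is nondegenerate unless $i_a=0$. We sample these families successively along the spine, each conditionally on the edge it shares with the previous one.

Place vertex $1$ uniformly in $\mathbb T$, and define the other positions by $x_b-x_a=f_{ab}/w_{ab}$. Define the loads on the spine by
$$G_a+\sum_bw_{ab}(x_b-x_a)=0.\tag{7}$$
Give the leaves independent loads, from their standard laws before $\mathcal T_r$ is added. Every vertex then has its standard law. Adding the new force to the load at the tip of a leg produces the next standard law of that type.

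**Lemma 5 (Number of constraints).** *Let $S$ be a set of at least two vertices of $\mathcal T_r$, and let $U_S$ list their loads and their positions relative to one of them, lifted to $\mathbb R^m$ along the tree. Then $U_S$ is a rational function of a random vector with a Lebesgue density. Almost surely, the image of its differential has codimension at most $(m/\kappa-1)(|S|-1)$.*

*Proof.* The equations (7) are linear in $(f,w,G)$, and our law has a density on their solution space. This gives the first assertion.

Any linear relation among the differentials of $U_S$ is a combination of the differentials of (7), with coefficients $\xi_1,\dots,\xi_s\in\mathbb R^m$, in which the unlisted variables cancel. Set $\xi=0$ at the leaves. Cancellation of the weights, positions and loads means that:

- (i) $(\xi_a-\xi_b)\cdot(x_a-x_b)=0$ on every edge;
- (ii) $\sum_bw_{cb}(\xi_b-\xi_c)=0$ for $c\notin S$;
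- (iii) $\xi_c=0$ for spine vertices $c\notin S$ with $i_c>0$.

We bound the dimension of the space of such $\xi$. Almost surely, any $m$ or fewer edge directions at a spine vertex are linearly independent.

Call a spine vertex $a$ *enclosed* if $S$ contains $a$, $a-1$, the tips of the legs of $a$, and at least one of $a+1,\dots,s+1$. A *run* is a maximal interval of enclosed vertices. Proceeding from left to right, we add up the dimensions available on each run or unenclosed vertex, given that $\xi$ vanishes to its left.

*An unenclosed vertex $a$ contributes nothing.* In three cases $\xi_a=0$ holds unconditionally. If the tip of a leg is outside $S$, use (ii) at that tip. If all of $a+1,\dots,s+1$ are outside $S$, use (ii) at these vertices from right to left. If $a\notin S$ and $i_a>0$, use (iii).

Two cases remain. If $a-1\notin S$, then (ii) at $a-1$ gives $\xi_a=0$. If $a\notin S$ and $i_a=0$, then $m=2$, and (i) makes $\xi_a$ orthogonal to two independent directions.

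*A run contributes little.* Suppose that it has $j$ vertices and meets $E$ edges. By the definition of $o_a$,
$$E=j+1+\sum_{a\text{ in the run}}o_a\ge\kappa j.$$
Let $c$ be the vertex after the run. By the cases above, $\xi_c=0$ unless $c\notin S$ and $i_c=0$.

In that exceptional case $m=2$ and $c$ has three neighbors $b$. By (i), $\xi_b-\xi_c=t_bJ(x_b-x_c)$, where $J$ is rotation by a right angle. Up to scale, (7) is the only linear relation among the vectors $x_b-x_c$. So (ii) forces the $t_b$ to be equal. It follows that (i) also holds for the pair formed by $c-1$ and the tip of the leg of $c$. We use this pair in place of the edge from $c-1$ to $c$. Its direction has a density given the edges at $c-1$, so the independence property is preserved.

In either case, (i) imposes $E$ linear conditions on the $mj$ unknowns of the run. A dependence among these conditions assigns coefficients to the edges so that the directions balance at each vertex of the run. Each vertex has at most $m+1$ edges. If one coefficient at a vertex vanishes, then all coefficients there vanish, and this propagates along the run. Hence there is no dependence unless every vertex has $m+1$ edges. In that case $E=mj+1$, and there is at most one dependence. The run therefore contributes at most
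$$(mj-E)_+\le(m/\kappa-1)E.$$

Finally, the run, its predecessor and the tips of its legs make up $E$ elements of $S$. These sets are disjoint for different runs. None contains the last element of $S$ on the path. So the numbers $E$ sum to at most $|S|-1$. ∎

### 6.3 A graph that is correct at most vertices

From now on all masses equal $1$. A *loose end* at $x$ is an edge of weight $\ell^{-2}$ from $x$ to a point of $\mathcal M$ that need not be in the sample.

**Lemma 6.** *Let $\ell\to0$ and $n\ell^{m-1+m/\kappa}\to\infty$. There are a graph $W^0$ with at most $\kappa n$ edges, a set $B$ of $o(n)$ vertices, and at most $m+1$ loose ends at each vertex of $B$, with the following properties. Loose ends are included in 1 and 2.*

1. *Edges have length at most $3\ell$, and each vertex has total weight $O(\ell^{-2})$.*
2. *Every vertex has $\hat\Sigma=I+o(1)$ and $\hat\mu=o(1/\ell)$. Outside $B$, $\hat\mu=\mu+o(1)$.*
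3. *The vertices can be partitioned into $o(n)$ paths whose edges have weight at least $\ell^{-2}$.*

*Proof.* Fix a small $\eta>0$. Use the template with $s\ge1/\eta$ and $\sigma=\eta^2$.

**Flat charts.** Start with normal coordinates $y$ at a point. Replace $y_1$ by the integral in $y_1$ of the density of $P$, divided by its value at the origin. Then $P$ has constant density. Write $A=\frac12\alpha^{ij}\partial_{ij}+b^i\partial_i$, so that $\alpha(0)=I$. The shears $y_i\mapsto y_i-b^i(0)y_j^2$, with some $j\ne i$, preserve volume and make $b(0)=0$.

These charts have uniformly bounded derivatives. By Vitali's theorem, finitely many disjoint coordinate cubes cover all but $\eta$ of $P$ and satisfy $|\alpha-I|+|b|\le\eta$. We treat each cube separately, conditionally on its number of points. We divide lengths by $\ell$ and identify opposite faces. This gives i.i.d. uniform points on a torus $\mathbb T$ of volume $\asymp\ell^{-m}$.

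**One tree.** Choose $t=o(\ell)$ with $n\ell^mt^{m/\kappa-1}\to\infty$. Add independent noise, uniform on $[-t,t]$, to each coordinate of each state of the random tree. This changes the law of a single state by $o(1)$ in total variation.

We check the hypothesis of Lemma 4 for the noisy states. Let $d_S$ be the codimension in Lemma 5. A nonzero rational minor is nonzero almost everywhere, so some fixed choice of all but $d_S$ coordinates of $U_S$ has a density. The density of their noisy version on the growing torus converges to it in $L^1$. Its value at the sampled point is therefore bounded in probability. Because of the noise, the other $d_S$ coordinates have conditional density at most $(2t)^{-d_S}$.

The reciprocals of the marginal densities of the loads are also bounded in probability. Hence, in probability,
$$g_S=O\big(\ell^{-m(|S|-1)}t^{-d_S}\big)=o(n^{|S|-1}).$$

Now suppose that each vertex of $\mathcal T_r$ is given a *bag* of $n'\asymp n$ points carrying i.i.d. standard states, and that the bags are independent. Lemma 4 matches the points with the vertices of $n'$ independent random trees. All but $o(n)$ points have a state within $O(t)$ of the noiseless state of their vertex. Call the others *spoiled*.

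Join the points as the trees prescribe, with weights $w_{ab}\ell^{-2}$. Give each point at the tip of a leg the state of its vertex, with the new force added to the load. In each such bag the states are again i.i.d. and standard.

**All layers.** We process $\mathcal T_1,\dots,\mathcal T_s$ in order. Initially there is one bag of each type. A point's state is its true position together with an independent standard load.

Each step makes different bags dependent, and we restore independence as follows. Suppose the system built so far has $b$ bags of each type, and the next tree has $v$ vertices. Take $v$ independent copies of the system, on disjoint sets of sample points. For each bag index in $\{1,\dots,b\}$ and each $i\in\mathbb Z_v$, perform the matching above, taking the bag for the $j$th vertex from copy $i+j$. Each matching has independent inputs, and every bag of a type in the tree is used exactly once.

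The final number of bags depends only on the template. We can therefore choose $n'\asymp n$ so that only $O(1)$ points are unused. There are at most $\kappa$ edges per point.

**Moments.** Delete each edge that has a spoiled endpoint, crosses a face of the cube, or has $|\zeta|>1/\eta$. Let $B$ consist of the endpoints of deleted edges, the points of non-interior types, and all unused points, including those outside the cubes. Then $\mathbb E|B|\le(C\eta+o(1))n$. At each point of $B$, supply every missing color by a loose end whose displacement is $\ell$ times the nominal force. For unused points, use normal coordinates and the vectors $\ell u_\gamma$.

Every vertex now has one edge of each color and a bounded number of uncolored edges. Each displacement, divided by $\ell$, is within $C\eta+o(1)$ of the nominal force. By (6),
$$\ell|\hat\mu|+|\hat\Sigma-I|\le C\eta+o(1).$$
Outside $B$, equation (7) and the accuracy of the matchings show that the rescaled forces sum to $O(t)$. The drift in the chart is thus $O(t/\ell)=o(1)$, and so $|\hat\mu-\mu|\le C\eta+o(1)$.

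The surviving pieces of spines, together with single vertices, give at most $(C\eta+o(1))n$ paths in expectation. Here $C$ does not depend on $\eta$. Let $\eta\to0$ slowly and apply Markov's inequality. ∎

### 6.4 Correcting the remaining vertices

**Lemma 7.** *If $nh^{m-1+m/\kappa}\to\infty$, there is a graph of range $h$ with at most $(\kappa+o(1))n$ edges and $\operatorname{err}(W)=o(1)$. Its vertices can be partitioned into $o(n)$ paths whose edges have weight at least $h^{-2}$.*

*Proof.* Fix small $\varepsilon,\theta>0$. The constants in $O(\theta)$ may depend on $\varepsilon$ but not on $\theta$. Set aside the first $\lfloor\varepsilon n\rfloor$ points as a reserve $R$. Apply Lemma 6 to $X'=X\setminus R$ with $\ell=\theta h$.

For $Y=X'$ or $R$, define
$$K_r^Y(x,y)=\frac{K_0(d(x,y)/r)}{|Y|\,r^{m+2}\sqrt{p(x)p(y)}},\qquad K_0(u)=c(1-u)_+,\qquad\int_{\mathbb R^m} K_0(|z|)z_1^2\,dz=1.$$
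By (2), for $r\asymp h$ this graph on $Y$ has total weight $O(r^{-2})$, drift $o(1/r)$ and diffusion $I+o(1)$ at each vertex.

**Step 1: moving all errors to the reserve.** Write $|B|\le\delta n$ with $\delta\to0$. Let $U$ be the set of centers of $h$-balls that contain at least $\sqrt\delta N$ points of $B$. A $2h$-separated subset of $U$ has at most $\sqrt\delta\,h^{-m}$ elements.

Choose $\Lambda\to\infty$ so slowly that $\Lambda^m\sqrt\delta\to0$, $\Lambda h\to0$ and $N/\Lambda^m\gg\log n$. Let $B'$ consist of $B$ and the points of $X'$ within $(\Lambda+1)h$ of $U$. Then $|B'|=o(n)$.

Put $\chi=\min\{1,d(\cdot,U)/(\Lambda h)\}$, and on $X'$ use the weights
$$\chi(x)\chi(y)W^0_{xy}+(1-\chi(x)\chi(y))K_\ell^{X'}(x,y).$$
Replace each loose end from $x$ to $z$ by equal edges from $x$ to the points of $R$ within $h/\Lambda$ of $z$, with total weight $\chi(x)^2\ell^{-2}$. Since $\chi$ varies by $o(1)$ along an edge, every vertex of $X'$ still has $\hat\Sigma=I+o(1)$ and $\hat\mu=o(1/h)$. Rows in $X'\setminus B'$ are unchanged.

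Suppose a reserve point receives positive weight from $x$. Then $x\notin U$, and all vertices sending it weight lie within $h$ of $x$. Its total weight is therefore at most $C\sqrt\delta\,\Lambda^m\ell^{-2}=o(h^{-2})$.

Next we correct the drift at each $x\in B'$. Take the reserve points in the $2m$ balls of radius $\ell/(4m)$ centered at normal coordinates $\pm\ell e_i$. The convex hull of the $2m$ mean displacements contains a ball of radius $c\ell$ about $0$. So edges to these points, each of weight $o(h^{-2}/N)$, can make $\hat\mu(x)=\mu(x)$.

Call the resulting graph $W^1$. Its edges have length at most $4\ell$. Its drift and diffusion errors on $X'$ are $o(1)$, and each reserve point has total weight $o(h^{-2})$.

Let $W^2$ be $W^1$ plus the graph $K_h^R$ on $R$. Put $G_x=\mu(x)-\hat\mu(x)$ on $R$ and $G_x=0$ elsewhere. Then $G_x=o(1/h)$. Uniformly for $\|f\|_{C^3}\le1$, the generator of $W^2$ satisfies
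$$\mathcal Lf=Af-\langle G,\nabla f\rangle+o(1).\tag{8}$$

**Step 2: cancelling $G$ by symmetric weights.** Take a smooth partition of unity subordinate to balls of radius $h/10$, with bounded overlap and $j$th derivatives $O(h^{-j})$. On each ball, fit an affine function of the normal coordinates to data on $R$ by least squares. These fits are uniformly well conditioned, by (2). Gluing them gives an operator $Tu=\sum_{i\in R}u(x_i)\varphi_i$ with $T1=1$. Each $\varphi_i$ is supported within $h/4$ of $x_i$, and
$$|\nabla^j\varphi_i|\le\frac C{Nh^j}\quad(j\le3),\qquad|\nabla^j(Tf-f)|\le Ch^{2-j}\quad(j\le2).\tag{9}$$

Let $\gamma:[0,1]\to\mathcal M$ be the geodesic from $x$ to $y$. Define
$$J_{xy}(u,v)=(u(y)-u(x))(v(y)-v(x)),\qquad I_{xy}(u,v)=\int_0^1(u\circ\gamma)'(v\circ\gamma)'\,dt.$$
The second form spreads the stress of an edge along its length, as in [13]. It vanishes when $u$ and $v$ have disjoint supports. For $F=I$ or $J$, put
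$$D_F(u,v)=\frac{|X'|}2\int\langle\nabla u,\nabla v\rangle\,dP+\frac{|R|^2}2\iint K_h^R\,F_{xy}\,dP\,dP-\frac12\sum_{x,y}W^2_{xy}F_{xy}.$$

We need two estimates. The first is that, if $|\nabla^jv|\le h^{-j}$ for $j=1,2$, then
$$|D_I(\varphi_i,v)|\le(O(\theta)+o(1))h^{-2}.\tag{10}$$
Indeed, by (2) in each variable, the $K_h^R$ part of the sum cancels the double integral up to $o(h^{-2})$. On the edges of $W^1$,
$$I_{xy}(\varphi_i,v)=\langle\nabla\varphi_i(x),s_{xy}\rangle\langle\nabla v(x),s_{xy}\rangle+O\big(\theta|s_{xy}|^2/(Nh^2)\big).$$
Only $O(N)$ vertices $x$ contribute. The diffusion term of $W^1$ is $I+o(1)$ on $X'$ and $o(1)$ on $R$. Summing over $y$ and then applying (2) therefore cancels the first integral, with the stated error.

The second estimate is
$$D_I(\varphi_i,Tf)=-\sum_x\varphi_i(x)\langle G_x,\nabla f(x)\rangle+O(\theta)+o(1).\tag{11}$$
Taylor expansion gives $|R|\int K_h^R(x,y)(f(y)-f(x))\,dP(y)=Af(x)+O(h)$. Hence
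$$D_J(\varphi_i,f)=-n\int\varphi_iAf\,dP+\sum_x\varphi_i(x)\mathcal Lf(x)+o(1).$$
By (8) and (2), this has the form of the right side of (11). To pass from $J$ to $I$, use
$$(I_{xy}-J_{xy})(\varphi_i,f)=\int_0^1\!\!\int_0^1(\min(t,t')-tt')\,(\varphi_i\circ\gamma)''(t)\,(f\circ\gamma)''(t')\,dt\,dt'.$$
This is $O(|s_{xy}|^4/(Nh^2))$, so the edges of $W^1$ contribute $O(\theta^2)$. For $d(x,y)\le h$ it is $O(h^2/N)$, with Lipschitz constant $O(h/N)$. So the kernel sum and the double integral differ by $o(1)$, by (2). Finally, (9) and (10) let us replace $f$ by $Tf$. This proves (11).

Now define a symmetric bilinear form on functions on $R$:
$$\mathcal C(u,v)=D_I(Tu,Tv)-\sum_{x\in R}\Big[(u-Tu)\langle G,\nabla Tv\rangle+(v-Tv)\langle G,\nabla Tu\rangle\Big](x).$$
It vanishes when $v$ is constant. Add $-\mathcal C(\mathbf 1_i,\mathbf 1_j)$ to $W^2_{ij}$ for distinct $i,j\in R$.

By (9) and (10), this change is at most $(O(\theta)+o(1))/(Nh^2)$ in absolute value. It vanishes unless $d(x_i,x_j)\le h/2$, and on those pairs $K_h^R\ge c/(Nh^2)$. So for small $\theta$ the weights remain nonnegative.

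The change in $\mathcal Lf(x_i)$ is $-\mathcal C(\mathbf 1_i,f)$. By (9) and $G=o(1/h)$, the sum of brackets in $\mathcal C(\mathbf 1_i,f)$ equals
$$\langle G_{x_i},\nabla f(x_i)\rangle-\sum_x\varphi_i(x)\langle G_x,\nabla f(x)\rangle+o(1).$$
Together with (11), this gives
$$-\mathcal C(\mathbf 1_i,f)=\langle G_{x_i},\nabla f(x_i)\rangle+O(\theta)+o(1),$$
which cancels the error in (8). By (1), the corrected graph has $\operatorname{err}(W)=O(\theta)+o(1)$.

**Step 3: removing edges.** Every new or modified edge has both ends in $Z=B'\cup R$. The drift and diffusion terms on $Z$ are $m(m+3)|Z|/2$ affine functions of the weights inside $Z$. By Carathéodory's theorem for cones, which is used row by row in [17], the same values are attained with at most that many positive weights inside $Z$.

The graph then has at most $(\kappa+m(m+3)\varepsilon/2+o(1))n$ edges. Splitting the paths of Lemma 6 at $Z$ creates at most $2|Z|$ more paths. Choose $\theta$ so that the error is at most $\varepsilon+o(1)$, and let $\varepsilon\to0$ slowly. ∎

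### 6.5 Convergence of the spectrum

**Lemma 8.** *One can add $o(n)$ edges of length at most $h$ to the graph of Lemma 7, keeping $\operatorname{err}(W)=o(1)$, so that for each $j$ the $j$th eigenvalue of $-\mathcal L$ converges to that of $-A$.*

*Proof.* Put $\Lambda=\log(1/h)$. Cut the paths into $o(n)$ pieces of at most $\Lambda$ vertices, and mark one vertex in each piece. Divide $\mathcal M$ into cells of diameter at most $h/10$ and measure $\asymp h^m$. Mark $\lceil N/\Lambda\rceil$ points in each cell as well.

Call two cells adjacent if their distance is at most $h/2$. On the marked points of each adjacent pair, place an expander of bounded degree and uniformly positive spectral gap, with weights $h^{-1/2}$. This adds $o(n)$ edges and changes $\operatorname{err}(W)$ by $O(h^{1/2})$.

Let $\|\cdot\|_n$ be the empirical $L^2$ norm and $\|\cdot\|$ the norm of $L^2(P)$. Let $\mathcal H$ be the span of the eigenfunctions of $-A$ with eigenvalue at most $h^{-7/4}$. For $g\in\mathcal H$ we have $h\|g\|_{H^{j+1}}\le Ch^{1/8}\|g\|_{H^j}$. Sobolev's inequality at scale $h$ then gives
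$$\sum_{\text{cells}}h^m\sup|\nabla^jg|^2\le C\|g\|_{H^j}^2,$$
where each supremum is over the $h$-neighborhood of the cell. By Chernoff's bound on the cells and Taylor's formula, uniformly on $\mathcal H$,
$$\|g\|_n=(1+o(1))\|g\|,\qquad\|\mathcal Lg-Ag\|_n=o(\|(1-A)g\|).\tag{12}$$

We next show that any $u$ with $\|u\|_n=1$ and $\langle u,-\mathcal Lu\rangle_n\le C$ is close to $\mathcal H$. Let $u_\alpha$ be the mean of $u$ over the marked points of cell $\alpha$. The expanders give
$$\frac1n\sum_{x\text{ marked}}(u(x)-u_{\alpha(x)})^2+\frac{h^m}\Lambda\sum_{\alpha\sim\alpha'}(u_\alpha-u_{\alpha'})^2\le Ch^{1/2}.$$
Every vertex is joined to the marked vertex of its piece by at most $\Lambda$ edges of weight at least $h^{-2}$. Their cells are joined by $O(\Lambda)$ adjacencies, and each adjacency serves $O(\Lambda^mN)$ vertices.

Glue the constants $u_\alpha$ into a function $\tilde u$, using a partition of unity supported within $h/10$ of the cells. By Cauchy–Schwarz,
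$$\|u-\tilde u\|_n^2+h^2\sum_\alpha h^m\sup_\alpha|\nabla\tilde u|^2\le\Lambda^Ch^{1/2}.$$
The projection $g$ of $\tilde u$ onto $\mathcal H$ therefore satisfies $\|\tilde u-g\|^2\le\Lambda^Ch^{1/4}$. The oscillations of both functions on cells tend to zero in mean square. Hence $\|u-g\|_n\to0$.

By (12) and the min–max principle, the upper limit of the $j$th eigenvalue is at most that of $-A$. For the converse, let $u$ be a unit eigenvector with bounded eigenvalue $\lambda$, and take $g$ as above. Test the eigenvalue equation against $(1-A)^{-1}g'$ for $g'\in\mathcal H$. By (12),
$$\|g-(1+\lambda)(1-A)^{-1}g\|\to0.$$
The resolvent is compact. So along a subsequence $g$ converges to an eigenfunction of $-A$ with eigenvalue $\lim\lambda$. Orthonormal eigenvectors give orthonormal limits, which proves the matching lower limit. ∎
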